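# Spheres Are the Optimal Robust Classifiers for Gaussian Classes with Different Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Gaussian classes with different variances form the standard model of unfairness in adversarial training. In more than one dimension, the exact optimum of this model has been known only among linear classifiers. This paper finds the optimum among all measurable classifiers under Euclidean perturbations. The Pareto frontier of the two class-wise robust errors is traced by an explicit family of spheres, in every dimension and at every perturbation bound. The proof rests on a new sharp isoperimetric inequality: among sets of given Gaussian measure and given second moment, the Gaussian perimeter is minimized by a ball, a half-space, or the complement of a ball. The solution also determines what anti-adversaries contribute. Every better-than-chance point of the frontier minimizes a combined adversarial and anti-adversarial objective with explicit bounds. Adversaries alone miss both ends of this arc, and class reweighting misses one.

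## 1 Introduction

Adversarial training can protect one class at the expense of another. Xu et al. (2021) explained this with a model in which the harder class is a Gaussian of larger variance. In the same model, Zhou, Yang, and Wu (2023) gave each class its own perturbation bound and its own direction. A class may be replaced by adversaries, which maximize the loss, or by anti-adversaries, which minimize it. They showed that the combination moves the optimal linear boundary over a wider range, and argued that it therefore permits a better tradeoff.

Both analyses concern hyperplanes. With different variances, however, even the natural Bayes boundary is curved. The analyses therefore leave open what tradeoff between the classes is possible, and whether anti-adversaries are needed to reach it. Answering these questions requires minimizing a robust risk over all subsets of $\mathbb R^d$. For equal variances, this reduces to the Gaussian isoperimetric inequality. For different variances that inequality is not sharp enough, because its extremal sets are half-spaces.

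We prove the required inequality and solve the model. The contributions are as follows:

- We prove a sharp Gaussian isoperimetric inequality for which every Euclidean ball, with any center and radius, is extremal (Theorem 1).
- We determine the frontier of class-wise errors, the fairest classifier, and the robust Bayes classifier among all measurable classifiers (Theorems 2 and 3).
- We calculate the training bounds that produce each better-than-chance point of the frontier, and determine exactly when one of them must be anti-adversarial (Theorem 4).

## 2 Related Work

### 2.1 Optimal Robust Classifiers and Fairness

Bhagoji, Cullina, and Mittal (2019) found the optimal robust classifier for balanced Gaussians with a common covariance. Dobriban et al. (2020) handled arbitrary priors by combining Gaussian isoperimetry with the Neyman–Pearson lemma. We use the same two-step plan with a new first step. Pydi and Jog (2019) solved the balanced problem with different variances on the line. García Trillos and Murray (2020) derived first-order conditions for general densities. In higher dimensions they proved optimality for small bounds, assuming that an associated geometric flow has a regular solution. Our results need neither assumption.

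Class-dependent bounds have been studied by Xu et al. (2021), Zhou, Yang, and Wu (2023), and Zhang et al. (2026). The use of anti-adversaries in training is due to Zhou, Yang, and Wu.

### 2.2 Gaussian Isoperimetry

Half-spaces minimize Gaussian perimeter at fixed measure (Sudakov and Tsirelson 1974; Borell 1975). Barchiesi, Brancolini, and Julin (2017) added a barycenter term, and we follow their variational setup. Problems with a symmetry constraint, such as that of Milman (2026), are different from ours. We are not aware of an earlier solution under a second-moment constraint.

Spherical symmetrization followed by an analysis of the generating curve is the strategy of Chambers (2019). Boyer et al. (2016) used it to obtain non-centered balls for the density $|x|^p$. The curve analysis here is different and is based on identities specific to our functional.

## 3 Theoretical Investigation

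This section states the results. All proofs are in the Appendix.

### 3.1 Notation

Let $d\ge1$, and let $B(c,r)$ be the closed Euclidean ball. The standard Gaussian measure is $\gamma$, with density $\varphi$. For a Borel set $E$, put
$$\operatorname{Per}(E)=\int_{\partial^*E}\varphi\,d\mathcal H^{d-1},\qquad M(E)=\int_E|x|^2\,d\gamma .$$
Here $\partial^*E$ is the reduced boundary, and $\operatorname{Per}(E)=\infty$ if $E$ does not have locally finite perimeter.

The classes $-1$ and $+1$ have laws
$$P_-=\mathcal N(-\theta,\sigma^2I),\qquad P_+=\mathcal N(\theta,K^2\sigma^2I),\qquad K>1,\quad \Delta:=2|\theta|>0,$$
and priors $p_-:p_+=V:1$. A classifier is any Borel map $f:\mathbb R^d\to\{-1,+1\}$. The sign of a bound $\epsilon$ records the direction of the perturbation:
$$\mathcal R(f,y;\epsilon)=\begin{cases}P_y\{x: f(x+\delta)\ne y\text{ for some }|\delta|\le\epsilon\},&\epsilon\ge0\ \text{(adversarial)},\\ P_y\{x: f(x+\delta)\ne y\text{ for all }|\delta|\le-\epsilon\},&\epsilon<0\ \text{(anti-adversarial)}.\end{cases}$$
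The classes have bounds $\epsilon_-$ and $\epsilon_+$, with total $\tau=\epsilon_-+\epsilon_+$. Standard adversarial training has $\epsilon_-=\epsilon_+>0$.

The formulas of Zhou, Yang, and Wu correspond to an $\ell_\infty$ bound $\epsilon$. On their hyperplanes this acts exactly as a Euclidean bound $\sqrt d\,\epsilon$. On curved boundaries the two norms differ, and we treat only the Euclidean one.

### 3.2 An Isoperimetric Inequality

**Theorem 1.** *Let $B$ be a ball of radius $k>0$ with any center. Every Borel set $E$ with $\gamma(E)=\gamma(B)$ satisfies*
$$k\operatorname{Per}(E)+\tfrac12M(E)\ \ge\ k\operatorname{Per}(B)+\tfrac12M(B).\tag{1}$$

**Corollary 1.** *For every Borel set $E$ with $0<\gamma(E)<1$, there is a ball, a half-space, or the complement of a ball, $E^*$, such that*
$$\gamma(E^*)=\gamma(E),\qquad M(E^*)=M(E),\qquad \operatorname{Per}(E^*)\le\operatorname{Per}(E).$$

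The Gaussian isoperimetric inequality is the limit of (1) as $k\to\infty$. The Euclidean one is its limit on sets shrinking to the origin. The second moment matters for classification because it governs how the measure of a set changes with the variance.

### 3.3 Case I: Classes with Different Difficulties

Let $\tau>0$. For $1<\lambda<K^2$, define
$$c_\lambda=-\frac{K^2+\lambda}{K^2-\lambda}\,\theta,\qquad r_\lambda=\frac{\tau}{\lambda-1},$$
$$a(\lambda)=P_-\big(B(c_\lambda,r_\lambda)\big),\qquad b(\lambda)=P_+\big(B(c_\lambda,r_\lambda+\tau)\big).$$
Both $a$ and $b$ are noncentral chi-square probabilities, and both decrease strictly from $1$ to $0$ (Lemma 4). When $r_\lambda+\epsilon_-\ge0$, let $f_\lambda$ predict $-1$ exactly on $B(c_\lambda,r_\lambda+\epsilon_-)$.

**Theorem 2.** *Let $\tau>0$ and $1<\lambda<K^2$. Every classifier $f$ satisfies*
$$\mathcal R(f,-1;\epsilon_-)\le1-a(\lambda)\quad\Longrightarrow\quad\mathcal R(f,+1;\epsilon_+)\ge b(\lambda).\tag{2}$$
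*If $r_\lambda+\epsilon_-\ge0$, then $f_\lambda$ has errors exactly $1-a(\lambda)$ and $b(\lambda)$. If $\epsilon_-,\epsilon_+\ge0$, every classifier with these errors equals $f_\lambda$ almost everywhere.*

The condition $r_\lambda+\epsilon_-\ge0$ holds for all $\lambda$ when $\epsilon_++K^2\epsilon_-\ge0$. In particular, it holds when $\epsilon_-\ge0$.

**Corollary 2.** *Let $\epsilon_-=\epsilon_+=\epsilon>0$. Up to null sets, the nonconstant classifiers that are Pareto optimal for the two robust errors are exactly*
$$f^\epsilon_\lambda(x)=-1\iff|x-c_\lambda|\le\epsilon\,\frac{\lambda+1}{\lambda-1},\qquad1<\lambda<K^2.$$
*The worst-class robust error is minimized at the unique $\lambda$ with $a(\lambda)+b(\lambda)=1$. Every nonconstant linear classifier is strictly dominated.*

The center $c_\lambda$ moves along the frontier. Hence the frontier cannot be traced by changing the threshold of the likelihood-ratio test, which keeps the center at $c_1$.

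### 3.4 Case II: Classes with Imbalanced Proportions

We now minimize the overall error
$$p_-\mathcal R(f,-1;\epsilon_-)+p_+\mathcal R(f,+1;\epsilon_+).\tag{3}$$
The answer is expressed through
$$L_\tau(\lambda)=\frac{\lambda^{d-1}}{K^d}\exp\left\{\frac{K^2-\lambda^2}{2\sigma^2}\left[\frac{\tau^2}{K^2(\lambda-1)^2}-\frac{\Delta^2}{(K^2-\lambda)^2}\right]\right\}.\tag{4}$$

**Theorem 3.** *Let $\tau>0$ and $V\ge1$. The equation $L_\tau(\lambda)=V$ has exactly one root $\lambda^*$ in $(1,K)$. If $r_{\lambda^*}+\epsilon_-\ge0$, then $f_{\lambda^*}$ minimizes (3) over all classifiers. If $\epsilon_-,\epsilon_+\ge0$, this minimizer is unique up to null sets.*

The range $V\ge1$ covers the balanced case and the case of a harder minority class. For $V<1$ and nonnegative bounds, the same proof shows that the optimum is the better of the constant $+1$ and $f_\lambda$ at the smallest root of $L_\tau=V$. If there is no root, the constant is optimal.

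### 3.5 Summarization

Curved boundaries are necessary for optimal robust classification in this model, and spheres are sufficient. Finding the robust Bayes classifier in any dimension reduces to one scalar equation. The total bound $\tau$ determines the center of the sphere, and its division between the classes then determines the radius.

## 4 Methodology

The exact solution shows how the training bounds should be chosen. Fix $V\ge1$ and a test-time bound $\epsilon>0$ for both classes. The learner wants a chosen point $f^\epsilon_\lambda$ of the frontier and trains by minimizing (3). This is the population 0–1 form of the objective of Zhou, Yang, and Wu, with directions and bounds that depend on the class.

### 4.1 Calculation of the Bounds

By Lemma 4, $f^\epsilon_\lambda$ is better than chance, meaning that its two robust errors sum to less than $1$, exactly when $\lambda<K$. For $1<\lambda<K$, put
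$$\tau_\lambda=K(\lambda-1)\left[\frac{\Delta^2}{(K^2-\lambda)^2}+\frac{2\sigma^2\log(VK^d\lambda^{1-d})}{K^2-\lambda^2}\right]^{1/2},$$
$$\epsilon_-(\lambda)=\frac{\epsilon(\lambda+1)-\tau_\lambda}{\lambda-1},\qquad\epsilon_+(\lambda)=\frac{\lambda\tau_\lambda-\epsilon(\lambda+1)}{\lambda-1}.\tag{5}$$

**Theorem 4.** *Let $1<\lambda<K$.*

1. *With the bounds (5), $f^\epsilon_\lambda$ minimizes (3) over all classifiers.*
2. *If either bound in (5) is negative, then no pair of nonnegative bounds makes $f^\epsilon_\lambda$ a minimizer of (3).*
3. *We have $\epsilon_+(\lambda)<0$ for all $\lambda$ near $1$, and $\epsilon_-(\lambda)<0$ for all $\lambda$ near $K$.*
4. *For all $\lambda$ near $K$, $f^\epsilon_\lambda$ minimizes no nonzero weighted sum of the two robust errors at bound $\epsilon$.*

An anti-adversary does not detect small holes in the region assigned to its class. With a negative bound, the minimizer of (3) therefore need not be unique. The proof shows that $f^\epsilon_\lambda$ is still the only minimizer whose $-1$ region is a ball.

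### 4.2 Bounds for the Fairest Classifier

**Corollary 3.** *Suppose that the natural Bayes classifier has unequal class-wise errors. For all small $\epsilon>0$, the classifier minimizing the worst-class robust error is a minimizer of (3) with the bounds (5). The class favored by the Bayes classifier receives a negative bound, and no pair of nonnegative bounds yields this classifier.*

Thus anti-adversaries are needed for the fairest classifier when only the bounds are adjusted, and not merely at extreme points of the frontier.

## 5 Conclusions

This paper solves robust classification for two spherical Gaussians with different variances, using a Gaussian isoperimetric inequality for which all balls are extremal. Combining adversaries with anti-adversaries reaches the whole better-than-chance frontier, whereas adversarial bounds alone and class weights alone do not. The results concern population 0–1 errors, Euclidean perturbations, and class-wise bounds of positive total. Other norms, label noise, and sample-wise bounds are not treated.

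## Appendix A: Proof of Theorem 1

Write $F=k\operatorname{Per}+\frac12M$ and $v=\gamma(B)$. We repeatedly use that $\gamma(B(\xi e_1,k))$ has negative derivative in $\xi>0$. This follows by reflection, since the derivative equals $-\int_{B(\xi e_1,k)}x_1\,d\gamma$.

### A.1 Reduction to a Curve

We use the following standard results.

- **(a)** Perimeter is lower semicontinuous, and sets with locally bounded perimeters are precompact in $L^1_{\rm loc}$. A diffeomorphism supported near a fixed point of $\partial^*E$ can change the measure of $E$ by any small $\eta$, at a cost $O(|\eta|)$ in perimeter and in $M$ (Maggi 2012, Chapter 12 and Lemma 17.21).
- **(b)** Replace the intersection of a set with each centered sphere by the cap of equal area about the positive $e_1$-axis. For a smooth radial density, this does not increase the weighted perimeter (Morgan and Pratelli 2013, Theorem 6.2).
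- **(c)** Suppose a set minimizes Euclidean perimeter in balls of radius $r$ up to an error $Cr^d$, locally uniformly. Then its boundary is $C^{1,\alpha}$ outside a closed set of dimension at most $d-8$, which is empty if $d<8$. Its blow-ups are perimeter-minimizing cones, and a point with a half-space blow-up is regular (Tamanini 1984; see also Maggi 2012, Part III).

**Lemma 1.** *The functional $F$ has a bounded minimizer $E$ under the constraint $\gamma(E)=v$. If $d\ge2$, it can be chosen with smooth boundary and invariant under the symmetrization in (b). Let $\nu$ be the outer normal, $H=\operatorname{div}\nu$, and $\mathrm{II}$ the second fundamental form. For a constant $\Lambda$,*
$$H-x\cdot\nu+\frac{|x|^2}{2k}=\Lambda\quad\text{on }\partial E.\tag{6}$$
*Every smooth $u$ with $\int_{\partial E}u\varphi=0$ satisfies*
$$\int_{\partial E}\Big[|\nabla u|^2-\Big(|\mathrm{II}|^2+1-\frac{x\cdot\nu}{k}\Big)u^2\Big]\varphi\ \ge\ 0.\tag{7}$$

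*Proof.* A minimizer exists by (a) and dominated convergence.

To prove boundedness, let $T=E\setminus B(0,R)$. Apply the divergence theorem to $\varphi\,x/|x|$ on $T$. For almost every $R$, it gives
$$\int_{E\cap\partial B(0,R)}\varphi\ \le\ \int_{\partial^*E\setminus B(0,R)}\varphi+\int_T|x|\,d\gamma .$$
Removing $T$ therefore increases the perimeter by at most $\int_T|x|\,d\gamma$. For large $R$, restore the lost measure inside a fixed ball using (a). Minimality gives
$$0\le\int_T\big(k|x|-\tfrac12|x|^2+C\big)\,d\gamma,$$
with $C$ independent of $R$. Hence $T$ is null for large $R$.

For $d=1$, the set $E$ is now a finite union of intervals. Let $d\ge2$. Symmetrization preserves $\gamma$ and $M$, so by (b) we may assume that $E$ is symmetrized. By (a), $E$ minimizes $\operatorname{Per}$ locally up to a multiple of the volume changed. Hence (c) applies, and Schauder estimates make the regular part smooth. These two steps are as in Barchiesi, Brancolini, and Julin (2017, Proposition 2).

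A singular point off the axis would generate a singular set of dimension $d-2$, which is impossible. At a boundary point on the axis, a blow-up is a rotationally invariant minimizing cone. For the same reason it is smooth off the axis, so its boundary consists of cones over latitude spheres. For $d\ge3$, the cone at polar angle $\vartheta$ has mean curvature $\pm(d-2)\cot\vartheta/|x|$, which vanishes only at the equator. The blow-up is thus a half-space. For $d=2$ there are no singular points in any case. Hence $\partial E$ is smooth.

Equations (6) and (7) are the first and second variations of $F/k$. The perimeter terms are the standard ones for a density (Rosales et al. 2008, Section 3). The potential $|x|^2/2k$ contributes its value to (6), and its normal derivative times $u^2$ to (7). For $d=1$, the integrals are sums over endpoints and $H$, $\mathrm{II}$, $\nabla u$ vanish. ∎

Let $d\ge2$. Write $z=x_1$, and let $\rho$ be the distance to the axis. The boundary $\partial E$ is generated by finitely many curves $(z(s),\rho(s))$ in the half-plane $\rho\ge0$. Parametrize each by arclength so that
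$$(z',\rho')=(\sin\alpha,\cos\alpha),\qquad\nu=(-\rho',z').$$
The indicator of $E$ is nonincreasing in the direction $(-\rho,z)$ of increasing polar angle. Therefore
$$J:=zz'+\rho\rho'=\nu\cdot(-\rho,z)\ge0,\tag{8}$$
so $|x|$ is nondecreasing along the curve.

A closed curve in $\{\rho>0\}$ would then have constant $|x|$, which is impossible. Each curve is consequently an arc, defined on some $[0,\ell]$, that meets the axis orthogonally at its two ends. Thus $\rho'(0)=1$ and $\rho'(\ell)=-1$. Take $\alpha(0)=0$. An interior point with $\alpha=\pm\pi$ would have $J=-\rho<0$, so
$$|\alpha|<\pi\quad\text{on }[0,\ell).\tag{9}$$

### A.2 Classification of the Curves

**Lemma 2.** *Each such arc generates either a sphere centered at the origin, or a sphere of radius $k$ on which $\nu$ points away from the center.*

*Proof.* The principal curvatures are $\kappa_1=\alpha'$ and $\kappa_2=z'/\rho$, and $H=\kappa_1+(d-2)\kappa_2$. Both extend continuously to the endpoints, where they coincide.

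Equation (6) is an analytic first-order system for $(z,\rho,\alpha)$ in $\{\rho>0\}$. Both kinds of spheres in the statement solve it, for suitable $\Lambda$. By uniqueness, an arc that agrees with one of them on an interval agrees with it throughout. Suppose, for a contradiction, that this does not happen.

Put
$$g=\frac1k-\kappa_2,\qquad w=\frac1k-\kappa_1,\qquad\delta=w-g=\kappa_2-\kappa_1,\qquad\omega=e^{-|x|^2/2}.$$
We have $z''=\kappa_1\rho'$, $\rho''=-\kappa_1z'$, $(x\cdot\nu)'=\kappa_1J$, and $\omega'=-J\omega$. The first of these gives
$$g'=\frac{\rho'}{\rho}\,\delta,\qquad(\rho g)'=\rho'w.\tag{10}$$
Differentiating (6) gives $w'=Jw-(d-2)\rho'\delta/\rho$. With $D=\omega\rho^{d-1}\delta$, it follows that
$$D'=\omega\rho^{d-1}Jg,\qquad(\omega\rho^{d-2}w)'=(d-2)\,\omega\rho^{d-3}\rho'g.\tag{11}$$
Note that $D(0)=D(\ell)=0$.

Let $z_0=z(0)$ and $z_1=z(\ell)$. We will show that $z_1-z_0\le2k$ and also that $z_1-z_0>2k$.

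*Step 1: $\delta\ge0$ everywhere.* Otherwise, take a maximal interval on which $D<0$. Since $D$ vanishes at both ends, $D'$ is negative at some point of this interval and positive at a later one. By (8) and (11), the same is true of $g$. So the interval contains a point $s_*$ with
$$g(s_*)=0,\qquad g'(s_*)\ge0,\qquad w(s_*)=\delta(s_*)<0.$$
By (10), $\rho'(s_*)\le0$. Also $z'(s_*)=\rho(s_*)/k>0$. Thus $\alpha(s_*)\in[\pi/2,\pi)$.

Let $[s_*,s^*)$ be the maximal subinterval of $[s_*,\ell)$ starting at $s_*$ on which $w<0$. There $\alpha'>1/k$, so (9) gives $\rho'<0$ on $(s_*,s^*)$. By (10), $\rho g$ increases strictly from $0$. By (11), $\omega\rho^{d-2}w$ is then nonincreasing, so $w$ cannot return to $0$ at an interior point. Hence $s^*=\ell$. But $\rho g\to0$ at $\ell$, which is a contradiction.

*Step 2: $g(0)\ge0\ge g(\ell)$, and $z'\ge0$ everywhere.* If $g(0)<0$, then $D'\le0$ near $0$. Since $D\ge0=D(0)$, this forces $D=0$ and hence $J=0$ near $0$. The arc would then lie on a centered sphere, which we excluded. The same argument at $\ell$ excludes $g(\ell)>0$.

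In particular, $\kappa_2(\ell)\ge1/k$, so $z'>0$ just before $\ell$. Wherever $-\pi<\alpha<0$, Step 1 gives $\alpha'\le\sin\alpha/\rho<0$. By (9), an arc entering this range stays in it until $\ell$, which contradicts $z'>0$. Therefore $z'\ge0$.

*Step 3: $z_1-z_0\le2k$.* Step 2 gives $z_1>z_0$. Since $J\ge0$ and $J\not\equiv0$, we also have $|z_1|>|z_0|$. Hence $z_0+z_1>0$.

The normal is $-e_1$ at $s=0$ and $e_1$ at $s=\ell$. Subtracting (6) at the two endpoints gives
$$(d-1)\big(g(0)-g(\ell)\big)=\frac{(z_0+z_1)\big(2k-(z_1-z_0)\big)}{2k}.$$
The left side is nonnegative by Step 2, which proves the claim.

*Step 4: $z_1-z_0>2k$.* Define
$$Y_1=z+k\rho',\qquad Y_2=z-\sqrt{(k^2-\rho^2)_+},\qquad Y=\min(Y_1,Y_2).$$
Then $Y_1'=kwz'$.

Let $s_1$ be the first zero of $\rho'$. On $[0,s_1]$, equation (10) and Steps 1 and 2 give $g\ge0$, and hence $w=g+\delta\ge0$. Therefore
$$z(s_1)=Y_1(s_1)\ge Y_1(0)=z_0+k.$$
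Since $z'(s_1)=1$, equality would force $w=0$ just before $s_1$, and then $g=0$ there as well. The arc would lie on a sphere of radius $k$ with outward normal, which we excluded. So $z(s_1)>z_0+k$.

Moreover, $g(s_1)\ge0$ means $\rho(s_1)\ge k$. Thus $Y(s_1)=z(s_1)$.

We claim that $Y$ is nondecreasing. By analyticity, $\rho=k$ at only finitely many points, and away from them $Y$ is locally Lipschitz. Since $Y$ is continuous, it suffices to check the sign of its derivative almost everywhere.

- If $Y_1<Y_2$, then $k^2\rho'^2>k^2-\rho^2$, so $kz'<\rho$. Thus $g>0$, hence $w>0$, and $Y_1'\ge0$.
- If $Y_2\le Y_1$ and $\rho>k$, then $Y_2'=z'\ge0$.
- If $Y_2\le Y_1$ and $\rho<k$, then $Y_2'=z'+\rho\rho'/\sqrt{k^2-\rho^2}$. This is nonnegative when $\rho'\ge0$. When $\rho'<0$, the condition $Y_2\le Y_1$ gives $k|\rho'|\le\sqrt{k^2-\rho^2}$. Hence $z'\ge\rho/k$, and again $Y_2'\ge0$.

It follows that
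$$z_1-k=Y(\ell)\ge Y(s_1)>z_0+k,$$
which contradicts Step 3. ∎

### A.3 Completion of the Proof

We show that $E$ is either a ball of radius $k$ or a centered ball of radius at least $k$.

*The case $d\ge2$.* Suppose that $\partial E$ contains a centered sphere of radius $r$, with $\nu=\pm x/r$ on it. Take $u=x_1$ on this sphere and $u=0$ elsewhere. Then $\int|\nabla u|^2\varphi=\int|\mathrm{II}|^2u^2\varphi$, so (7) gives $\pm r/k-1\ge0$. The sign is therefore positive, and $r\ge k$.

By Lemma 2, every boundary component is now a sphere on which $\nu$ points away from the center. Adjacent nested components would have opposite orientations. Hence $E$ is a union of disjoint balls, and at most one of them is centered.

A non-centered ball has radius $k$ and center $\xi e_1$, where $\xi>0$ by (8). For this ball and for a centered ball of radius $r\ge k$, equation (6) reads, respectively,
$$2k\Lambda+k^2=\xi^2+2(d-1),\qquad2k\Lambda+k^2=(r-k)^2+\frac{2k(d-1)}r .$$
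The first equation determines $\xi$, so there is at most one non-centered ball. If both kinds occurred, we would have $\xi\le r-k$, and the two balls would overlap. So $E$ is a single ball.

*The case $d=1$.* Equation (6) says that $(x-k\nu)^2$ has the same value $\xi^2$ at all endpoints, with $\xi\ge0$. Left endpoints thus belong to $\{-k\pm\xi\}$, and right endpoints to $\{k\pm\xi\}$. If $\xi=0$, then $E=[-k,k]$.

If $\xi>0$, the left endpoint $-k+\xi$ and the right endpoint $k-\xi$ cannot both occur. Both would have $x\nu<k$, and a mean-zero $u$ supported on them would violate (7). So $E$ is one of the intervals $[-k-\xi,k-\xi]$, $[-k+\xi,k+\xi]$, and $[-k-\xi,k+\xi]$.

*Conclusion.* Since $v\le\gamma(B(0,k))$, a centered ball of radius greater than $k$ has too large a measure. Therefore $E$ is a ball of radius $k$ and measure $v$. It is an orthogonal image of $B$, so $F(B)=F(E)$ is the minimum. ∎

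**Proof of Corollary 1.** Let $v=\gamma(E)$, and let $k_0$ be the radius of the centered ball of measure $v$. For $k\ge k_0$, let $B_k=B(\xi_ke_1,k)$ have measure $v$, with $\xi_k\ge0$. The centered ball minimizes $M$ at fixed measure, so $M(B_{k_0})\le M(E)$.

As $k\to\infty$, the constraint on the measure keeps $\xi_k-k$ bounded. Hence $B_k$ converges to a half-space $\Pi$ of measure $v$.

If $M(E)<M(\Pi)$, continuity gives $k$ with $M(B_k)=M(E)$, and Theorem 1 applies. If $M(E)>M(\Pi)$, apply this argument to the complement of $E$. If $M(E)=M(\Pi)$, the classical Gaussian isoperimetric inequality gives $\operatorname{Per}(\Pi)\le\operatorname{Per}(E)$. ∎

## Appendix B: Proofs of the Classification Results

For $s\ge0$, write $A\oplus s=A+B(0,s)$ and $A\ominus s=\{x:B(x,s)\subset A\}$. For $s>0$, the set $A\oplus s$ lies between $\{\operatorname{dist}(\cdot,A)<s\}$ and $\{\operatorname{dist}(\cdot,A)\le s\}$, which differ by a null set. All sets below are therefore Lebesgue measurable. Let $\gamma_t=\mathcal N(0,tI)$.

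### B.1 Integrating the Inequality

**Lemma 3.** *Let $r>0$ and $\gamma(A)\ge\gamma(B(c,r))$. Then, for every $t>1$,*
$$\gamma_t\big(A\oplus(t-1)r\big)\ \ge\ \gamma_t\big(B(c,tr)\big).$$

*Proof.* Replacing $A$ by its closure, we may assume that it is closed. Put
$$A_t=A\oplus(t-1)r,\qquad W(t)=\gamma_t(A_t),\qquad\Psi(t,\xi)=\gamma_t\big(B(\xi e_1,tr)\big).$$
The function $W$ is positive and continuous on $[1,\infty)$.

Every closed set $C$ satisfies
$$\liminf_{h\downarrow0}\frac{\gamma(C\oplus h)-\gamma(C)}h\ge\operatorname{Per}(C).$$
This follows by applying lower semicontinuity of total variation to $(1-\operatorname{dist}(\cdot,C)/h)_+$.

Let $k=r\sqrt t$ and $E_t=A_t/\sqrt t$. Accounting for both the growth of $A_t$ and the change in density gives
$$\liminf_{h\downarrow0}\frac{W(t+h)-W(t)}h\ \ge\ \frac1t\Big[k\operatorname{Per}(E_t)+\tfrac12M(E_t)-\tfrac d2W(t)\Big].$$
For $\partial_t\Psi(t,\xi)$, the same formula holds with equality and with the ball $B(\xi e_1/\sqrt t,k)$ in place of $E_t$. This ball has radius exactly $k$. Theorem 1 therefore gives
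$$W(t)=\Psi(t,\xi)\quad\Longrightarrow\quad\liminf_{h\downarrow0}\frac{W(t+h)-W(t)}h\ge\partial_t\Psi(t,\xi).\tag{12}$$

Suppose that $W(t_1)<\Psi(t_1,|c|)$. Let $t_0<t_1$ be the last earlier time at which $W(t_0)=\Psi(t_0,|c|)$. On $[t_0,t_1]$, the equation $W(t)=\Psi(t,\xi(t))$ defines a continuous function $\xi$, with $\xi(t_0)=|c|$ and $\xi(t)>|c|$ for $t>t_0$.

Since $\partial_\xi\Psi<0$ for $\xi>0$, (12) shows that the upper right Dini derivative of $\xi$ is nonpositive on $(t_0,t_1)$. Thus $\xi$ is nonincreasing, which is a contradiction. ∎

### B.2 Proof of Theorem 2

Let $S=\{f=-1\}$. Write $S_s=S\oplus s$ for $s\ge0$, and $S_s=S\ominus|s|$ for $s<0$. With $A=S_{-\epsilon_-}$, the definitions give
$$\mathcal R(f,-1;\epsilon_-)=1-P_-(A),\qquad\mathcal R(f,+1;\epsilon_+)=P_+(S_{\epsilon_+}).$$
Radii add under repeated use of $\oplus$ and under repeated use of $\ominus$. Also, $(C\ominus s)\oplus s\subset C$ for every set $C$. In each sign pattern with $\tau>0$, these rules give
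$$A\oplus\tau\subset S_{\epsilon_+}.\tag{13}$$

Write $c=c_\lambda$ and $r=r_\lambda$. Then $r+\tau=\lambda r$, and
$$\frac{c+\theta}{\lambda}=\frac{c-\theta}{K^2}.\tag{14}$$
Put $B_+=B(c,\lambda r)$, and introduce the intermediate measure $Q=\mathcal N(-\theta,\lambda\sigma^2I)$.

Assume that $P_-(A)\ge a(\lambda)$. After translation and scaling, Lemma 3 with $t=\lambda$ gives $Q(A\oplus\tau)\ge Q(B_+)$.

By (14) and $\lambda<K^2$, the ratio $h=dP_+/dQ$ is a strictly increasing function of $|x-c|$. Let $h_0$ be its value on $\partial B_+$. Then
$$P_+(A\oplus\tau)-P_+(B_+)=\int(\mathbf 1_{A\oplus\tau}-\mathbf 1_{B_+})(h-h_0)\,dQ+h_0\big[Q(A\oplus\tau)-Q(B_+)\big].$$
Both terms are nonnegative. Together with (13), this proves (2). For $f_\lambda$ we have $A=B(c,r)$ and $S_{\epsilon_+}=B_+$, so both values are attained.

Now suppose that $f$ attains both values. The last display and (13) give $A\oplus\tau=S_{\epsilon_+}=B_+$ almost everywhere. The open $\tau$-neighborhood of $A$ is then contained in $B_+$, so $A\subset B(c,r)$. Comparing measures gives $A=B(c,r)$ almost everywhere. If $S$ is a ball, this already determines it.

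Finally, let both bounds be nonnegative. The identity for $A$ shows that $S$ contains $B(c,r+\epsilon_-)$ up to a null set. The identity for $S_{\epsilon_+}$ shows that $S$ is contained in $B(c,\lambda r-\epsilon_+)$ up to a null set. These two balls are equal. ∎

### B.3 The Shape of the Frontier

**Lemma 4.** *Let $\tau>0$.*

1. *Both $a$ and $b$ decrease from $1$ to $0$ on $(1,K^2)$, with $a'<0$ and $b'=L_\tau a'$.*
2. *The function $L_\tau$ first decreases strictly and then increases strictly. It tends to infinity at both endpoints, and $L_\tau(K)=1/K$.*
3. *We have $b<a$ on $(1,K)$, $b(K)=a(K)$, and $b>a$ on $(K,K^2)$.*

*Proof.* As $\lambda$ increases, $r_\lambda$ decreases and $|c_\lambda+\theta|$ increases. Hence $a'<0$. As $\lambda\to1$, the radii diverge and the center stays bounded. As $\lambda\to K^2$, the center diverges and the radii stay bounded. This gives the limits of $a$ and $b$.

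For a unit vector $n$, compare the boundary points $c+rn$ and $c+\lambda rn$. Since $\lambda r=r+\tau$, the two spheres have the same normal velocity $c'\cdot n+r'$ at these points. The ratio of their weighted area elements is
$$\lambda^{d-1}\,\frac{\varphi_+(c+\lambda rn)}{\varphi_-(c+rn)},$$
where $\varphi_\pm$ are the class densities. By (14), the terms depending on $n$ cancel. Substituting
$$|c+\theta|=\frac{\lambda\Delta}{K^2-\lambda},\qquad|c-\theta|=\frac{K^2\Delta}{K^2-\lambda}$$
shows that the ratio equals (4). Thus $b'=L_\tau a'$.

Differentiating (4) gives
$$(\lambda-1)(\log L_\tau)'=(d-1)\frac{\lambda-1}{\lambda}+\frac{K^2\Delta^2(\lambda-1)^2}{\sigma^2(K^2-\lambda)^3}-\frac{\tau^2(K^2-\lambda)}{\sigma^2K^2(\lambda-1)^2}.$$
The right side increases strictly from $-\infty$ to $+\infty$. The remaining claims in part 2 are immediate from (4).

At $\lambda=K$, the map $x\mapsto\theta+K(x+\theta)$ sends $P_-$ to $P_+$. By (14), it also sends $B(c,r)$ to $B(c,Kr)$. Hence $a(K)=b(K)$.

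By part 2, $L_\tau=1$ has exactly two roots, one on each side of $K$. Therefore $(a-b)'=a'(1-L_\tau)$ has successive signs $+,-,+$, and is negative at $K$. Since $a-b$ vanishes at $K$ and at both endpoints, part 3 follows. ∎

**Proof of Corollary 2.** Every value of $\mathcal R(f,-1;\epsilon)$ in $(0,1)$ equals $1-a(\lambda)$ for a unique $\lambda$. By Theorem 2, $f$ is then strictly dominated by $f^\epsilon_\lambda$ unless the two agree almost everywhere. No member of the family dominates another, because $a$ and $b$ both decrease strictly.

If this error is $0$, then $A$ is dense and $f\equiv-1$. If it is $1$, Pareto optimality forces the other error to be $0$, and so $f\equiv+1$.

Finally, $1-a$ increases and $b$ decreases, so their maximum is smallest where they are equal. ∎

### B.4 Proof of Theorem 3

By Lemma 4, the equation $L_\tau=V$ has exactly two roots, $\lambda^*<K<\lambda^{**}$. Let $G=p_-(1-a)+p_+b$. Then
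$$G'=p_+a'\,(L_\tau-V).$$
Thus $G$ decreases until $\lambda^*$, increases until $\lambda^{**}$, and then decreases. Its limits at the left and right endpoints are $p_+$ and $p_-\ge p_+$. Hence $\lambda^*$ is its unique minimizer, and $G(\lambda^*)<p_+$.

Take any classifier and define $A$ as in Section B.2.

- If $0<P_-(A)<1$, then $P_-(A)=a(\lambda)$ for some $\lambda$. By Theorem 2, (3) is at least $G(\lambda)$.
- If $P_-(A)=0$, then (3) is at least $p_-$.
- If $P_-(A)=1$, then $A$ is dense. By (13), (3) equals $p_+$.

Attainment and uniqueness now follow from Theorem 2. ∎

### B.5 Proof of Theorem 4

Solving $L_\tau(\lambda)=V$ for $\tau>0$ gives exactly $\tau=\tau_\lambda$. The bounds (5) satisfy
$$\epsilon_-(\lambda)+\epsilon_+(\lambda)=\tau_\lambda,\qquad\frac{\tau_\lambda}{\lambda-1}+\epsilon_-(\lambda)=\epsilon\,\frac{\lambda+1}{\lambda-1}>0.\tag{15}$$
Part 1 therefore follows from Theorem 3.

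For part 2, suppose that $f^\epsilon_\lambda$ minimizes (3) for nonnegative bounds with total $\tau$. If $\tau=0$, the minimizer is the natural Bayes ball, whose center is $c_1\ne c_\lambda$. So $\tau>0$, and the minimizer is the ball of Theorem 3.

The map $\lambda\mapsto c_\lambda$ is injective. Equality of the centers thus gives $\lambda^*=\lambda$, and hence $\tau=\tau_\lambda$. Equality of the radii then forces the bounds to be those in (5).

Part 3 holds because $\tau_\lambda\to0$ as $\lambda\to1$, and $\tau_\lambda\to\infty$ as $\lambda\to K$.

For part 4, take $\tau=2\epsilon$. Suppose that $f^\epsilon_\lambda$ minimizes a weighted sum with nonnegative weights $w_-,w_+$, not both zero. Stationarity along the frontier gives $w_-=w_+L_\tau(\lambda)$. Comparison with the constant classifier $+1$ then gives
$$b(\lambda)\le L_\tau(\lambda)\,a(\lambda).$$
At $\lambda=K$, the right side equals $b(K)/K<b(K)$. By continuity, the inequality fails near $K$. ∎

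**Proof of Corollary 3.** Completing the square shows that the natural Bayes classifier predicts $-1$ on $B(c_1,R_B)$, where
$$R_B^2=K^2\left[\frac{\Delta^2}{(K^2-1)^2}+\frac{2\sigma^2\log(VK^d)}{K^2-1}\right].$$
Thus $\tau_\lambda/(\lambda-1)\to R_B$ as $\lambda\to1$. Let $R_F$ be the unique radius for which the ball centered at $c_1$ has equal natural errors.

For fixed $R>0$ and small $\epsilon$, the frontier classifier of radius $R$ has $\lambda=(R+\epsilon)/(R-\epsilon)$. As $\epsilon\to0$, its robust errors converge to the natural errors of $B(c_1,R)$. The difference of the two errors is strictly monotone in $R$, both before and after taking the limit. Hence the radius of the fairest classifier tends to $R_F$, and its parameter $\lambda$ tends to $1$.

By (15),
$$\epsilon_-(\lambda)\to R_F-R_B,\qquad\epsilon_+(\lambda)\to R_B-R_F.$$
The Bayes classifier favors class $-1$ exactly when $R_B>R_F$, and class $+1$ exactly when $R_B<R_F$. Theorem 4 completes the proof. ∎
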